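# Classifying the Graphical Models That Can Be Made Attractive

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds on the partition function such as the tree-reweighted bound hold for all graph covers of a model at once. They can therefore be no better than the cover with the largest partition function per sheet. For pairwise binary models, Ruozzi and Jebara found an attractive 2-cover that improves on the tree-reweighted bound. We determine how far this idea extends. Fix a family of rational-valued potentials of any arities, either strictly positive on a finite label set or nonnegative on two labels, and allow all external fields. We prove that there are only three possibilities. If the potentials are log-supermodular in a common order, every model is its own best cover. If they satisfy a weaker, explicit switching condition, an attractive 2-cover is best among covers of all degrees. For every other family, it is undecidable whether any cover beats the model itself, and no algorithm approximates the value of the best cover within a constant factor. The last case includes the three-label Potts potential, truncated linear potentials, and the three-bit parity check.

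## 1 Introduction

Most inference tasks in a graphical model come down to its partition function $Z$, which can rarely be computed exactly. Two standard substitutes are the Bethe approximation, which underlies belief propagation [2], and the upper bound of tree-reweighted belief propagation (TRBP) [3].

Both are governed by graph covers. The Bethe partition function is a limit of averages over covers [4], and the TRBP bound applies to every cover. Between them lies $Z^*$, the supremum of the partition function per sheet over all covers. No upper bound whose proof lifts to covers can be smaller than $Z^*$.

Ruozzi [5] showed that $Z^*=Z$ for attractive (log-supermodular) models. He extended this to the ferromagnetic Potts model in a uniform field, and showed that it fails for that model in general fields [6]. Ruozzi and Jebara [1] then treated frustrated models. Every pairwise binary model $G$ has an attractive 2-cover $G^2$, and $Z(G^2)^{1/2}$ lies between $Z(G)$ and the TRBP bound. Their construction is a positive temperature form of roof duality [7], which has a version for ordered labels [8]. Related inequalities for 2-covers are due to Zhao [9] and to Csikvári [10], who gave sufficient conditions in terms of the signs of $2\times2$ minors. These results leave open what happens with more labels or larger factors. One might expect that a cover with more sheets would do the same job.

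In this work, we show that the answer is a trichotomy. Depending on the family of potentials, the best cover always has one sheet, or it always has at most two, or no computable function of the model bounds the number of sheets needed even to approximate $Z^*$. We identify the families in each class. The families for which two sheets suffice are those built on ordered labels, together with one exceptional kind in which a label is a pair of bits. Thus, for the families that we consider, whenever any algorithm at all can compute $Z^*$, the attractive 2-cover already does.

Families with arbitrary fields have been classified before for optimization [11] and for approximate counting [12]. Those arguments use gadgets with cycles, which do not survive passage to a cover. They also lead to a different boundary, since frustrated pairwise binary models are hard there and fall on the good side here. A closer parallel is the theorem of Průša and Werner [13] that the zero temperature relaxation, a flow problem for two labels, is as hard as general linear programming for three.

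The optimality of the 2-cover is a short deduction from [1] and [5]. Our main work is the converse. We show that every family outside the switching class produces a single local obstruction on a tree, which we call a frustrated junction. We then show that any such junction can simulate the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [14, 15]. We take the undecidability of these tests from their work. It has previously been applied to local statistics of bounded degree graphs [16].

## 2 Prerequisites

This section fixes notation and states the earlier results on which we build.

### 2.1 Graphical Models over a Family of Potentials

Let $D$ be a finite set of at least two labels. A **family** $\mathcal F$ is a set of functions $D^k\to\mathbb Q_{\ge0}$, where $k$ may vary. It is **admissible** if all of its members are strictly positive or if $|D|=2$.

A **model over** $\mathcal F$ is a finite factor graph $G$ in which each factor $\alpha$ applies a potential $\psi_\alpha\in\mathcal F$ to a list of distinct variables, and each variable $i$ has an arbitrary field $\phi_i:D\to\mathbb R_{\ge0}$. We write

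$$f^G(x)=\prod_i\phi_i(x_i)\prod_\alpha\psi_\alpha(x_\alpha),\qquad Z(G)=\sum_x f^G(x).$$

### 2.2 Graph Covers

An **$M$-cover** $H$ of $G$, or a cover with $M$ sheets, has $M$ copies of each variable and factor. Each edge of the factor graph is replaced by a perfect matching between the copies of its ends. Copies inherit their fields and potentials, and $H$ need not be connected.

**Definition 2.1.** *The **cover bound** of $G$ is $Z^*(G)=\sup Z(H)^{1/M}$, taken over all $M\ge1$ and all $M$-covers $H$ of $G$.*

Vontobel [4] proved that the Bethe partition function is

$$Z_{\rm B}(G)=\limsup_{M\to\infty}\big(\mathbb E\,Z(H)\big)^{1/M},\tag{1}$$

where the matchings that define the $M$-cover $H$ are independent and uniform. Hence $Z_{\rm B}\le Z^*$. For pairwise models $Z^*$ is at most the TRBP bound, because spanning trees lift to spanning forests.

### 2.3 Log-Supermodularity and Cover Inequalities

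A function $f\ge0$ on a finite distributive lattice $L$ is **log-supermodular** if $f(x)f(y)\le f(x\vee y)f(x\wedge y)$ for all $x,y$. The property is unchanged if $L$ is replaced by its reverse $L^{\rm op}$. A strictly positive function on a product of chains is log-supermodular as soon as it is so in every two coordinates with the others fixed [17].

**Theorem 2.2** (Ruozzi [5]). *Suppose that each variable of $G$ ranges over a finite distributive lattice and that all fields and potentials are log-supermodular. Then $Z(H)\le Z(G)^M$ for every $M$-cover $H$.*

**Theorem 2.3** (Ruozzi and Jebara [1, Theorem A.1]). *Let $f\ge0$ be a function on a finite distributive lattice $L$, and let $g$ be log-supermodular on $L\times L^{\rm op}$. If $f(x)f(y)\le g(x\vee y,x\wedge y)$ for all $x,y$, with both operations taken in $L$, then $(\sum f)^2\le\sum g$.*

Both theorems were stated for Boolean cubes. To obtain the forms above, embed each lattice as a sublattice of a cube and extend all functions by zero.

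### 2.4 Subgroup Tests

Let $\mathbb F(S)$ be the free group on a finite set $S$. An **action** $\sigma$ assigns to each generator a permutation of one finite nonempty set $X$. For a word $w$, let $\|w\|$ be the fraction of $X$ that $w$ moves. This length is subadditive and is invariant under inversion and conjugation.

A **subgroup test** consists of $S$, a finite nonempty set $K\subset\mathbb F(S)$, and a function $r:\{0,1\}^K\to\mathbb Q\cap[0,1]$. It rejects $\sigma$ with probability

$$R(\sigma)=\mathbb E_{x\in X}\,r(b(x)),\qquad b_w(x)=\mathbf 1[wx\ne x].$$

**Theorem 2.4** (Bowen, Chapman, Lubotzky and Vidick [14, 15]). *An algorithm maps each Turing machine to a subgroup test and a rational $\gamma>0$ with the following property. If the machine halts, then $R(\sigma)\le\gamma/2$ for some action. If it does not, then $R(\sigma)\ge\gamma$ for every action.*

This follows from Theorems 7.3 and 7.4 of [14], the second of which is proved in [15]. We have averaged the challenges of their test into the single function $r$.

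## 3 Switchable Families

Three repulsive edges on a triangle are frustrated, and a 2-cover removes the frustration by unrolling them into a hexagon. If the same edges are bundled into one ternary potential, every cover keeps them together. The potentials that we want must therefore be free of internal frustration.

### 3.1 Chains and Squares

Call a function on a product of lattices $L_1\times\dots\times L_k$ **switching log-supermodular** if it becomes log-supermodular when some of the $L_j$ are reversed. Let $B_+$ be $\{0,1\}^2$ with the product order, and let $B_-$ be the same set with the order of the second bit reversed.

**Definition 3.1.** *A family is **attractive** if some total order of $D$ makes all of its members log-supermodular. It is **switchable** if one of the following holds.*

- *(Chain.) Some total order of $D$ makes all of its members switching log-supermodular.*
- *(Square.) There is a surjection $\kappa:D\to\{0,1\}^2$ such that each member has the form $g(\kappa(x_1),\dots,\kappa(x_k))\prod_j\chi_j(x_j)$. Here $\chi_j>0$, and $g$ is switching log-supermodular on $B_{\eta_1}\times\dots\times B_{\eta_k}$ for every $\eta\in\{+,-\}^k$.*

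For a finite family, these conditions can be checked by finite search. The square case is not redundant. On $D=\{0,1\}^2$, take one potential that couples the first bits of two variables and another that couples their second bits. This family is switchable, although no total order of $D$ makes both bits monotone.

### 3.2 The Optimal 2-cover

Let $G$ be a model over a switchable family. We give each variable a lattice $L_i$ as follows.

In the chain case, $L_i=D$. In the square case, absorb the functions $\chi_j$ into the fields, and merge labels with the same image under $\kappa$ by adding their fields. This changes the partition function of no cover. Each field is now a $2\times2$ matrix. Take $L_i=B_+$ if its determinant is nonnegative and $L_i=B_-$ otherwise.

In both cases the fields are log-supermodular. Each potential $\psi_\alpha$ becomes log-supermodular after the lattices of some set $N_\alpha$ of its variables are reversed.

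**Definition 3.2.** *The 2-cover $G^2$ has variables $i_1,i_2$ and factors $\alpha_1,\alpha_2$. For each variable $i$ of $\alpha$, it joins $\alpha_1$ to $i_2$ and $\alpha_2$ to $i_1$ if $i\in N_\alpha$. Otherwise it joins $\alpha_1$ to $i_1$ and $\alpha_2$ to $i_2$.*

For pairwise binary models this is the cover of [1].

**Theorem 3.3.** *Every model $G$ over a switchable family satisfies $Z^*(G)=Z(G^2)^{1/2}$.*

*Proof.* Order $i_1$ by $L_i$ and $i_2$ by $L_i^{\rm op}$. Then all fields and potentials of $G^2$ are log-supermodular. Multiplying the defining inequalities of the fields and potentials of $G$ gives

$$f^G(x)f^G(y)\le f^{G^2}(x\vee y,\,x\wedge y).$$

So $Z(G)^2\le Z(G^2)$ by Theorem 2.3.

An $M$-cover $H$ inherits the lattices and the sets $N_\alpha$, and the resulting $H^2$ is an $M$-cover of $G^2$. Applying the last inequality to $H$, and then Theorem 2.2, we get $Z(H)^2\le Z(H^2)\le Z(G^2)^M$. The cover $H=G^2$ attains this bound. $\square$

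## 4 The Classification

Our main result says that, among admissible families, Theorem 3.3 accounts for every case in which the cover bound is computable.

**Theorem 4.1.** *Let $\mathcal F$ be an admissible family.*

1. *If $\mathcal F$ is attractive, then $Z^*(G)=Z(G)$ for every model over $\mathcal F$.*
2. *If $\mathcal F$ is switchable but not attractive, then $Z^*(G)=Z(G^2)^{1/2}$ for every model over $\mathcal F$, and $Z^*(G)>Z(G)$ for some model.*
3. *If $\mathcal F$ is not switchable, then for every constant $B>1$ an algorithm maps each Turing machine to a model $G$ over $\mathcal F$, with rational fields and $Z(G)>0$, such that*

$$Z^*(G)=Z(G)\ \text{ if the machine never halts},\qquad Z^*(G)\ge B\,Z(G)\ \text{ if it halts}.$$

In the third case, it is undecidable whether a given model satisfies $Z(H)\le Z(G)^M$ for all covers. No algorithm approximates $Z^*$ within a fixed factor, so no computable function bounds the number of sheets needed to come within that factor. Since covers can be enumerated, there is also no algorithm that produces, for each model, upper bounds converging to $Z^*$.

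### 4.1 Tree Gadgets and Probes

A **gadget** is a model over $\mathcal F$ whose factor graph is a tree, with a list of distinct terminal variables. It **realizes** the function obtained by summing out its other variables. Gluing two gadgets at one variable gives a gadget.

**Lemma 4.2.** *Replacing the potentials of a model by gadgets that realize them does not change, for any $M$, the set of partition functions of its $M$-covers.*

*Proof.* An $M$-cover of a tree consists of $M$ disjoint copies of it. Summing out the nonterminal variables in each copy turns a cover of the new model into a cover of the old one. Substituting gadgets reverses this operation. $\square$

A **port** is an ordered pair of distinct labels. We treat a variable whose field vanishes outside a port as a bit.

A **probe** is a nonconstant function $u:D\to\mathbb R_{>0}$ such that some gadget realizes $(x,y)\mapsto u(x)^y$, with $y$ a bit on some port. If a strictly positive $D\times D$ matrix is realized, then adjusting fields shows that the ratio of any two of its rows or columns is constant or a probe. The reciprocal of a probe is a probe, with the port reversed.

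A **link** between two ports is a realized function $1+e\,yy'$ of two bits, with $e>-1$ and $e\ne0$. Fields turn any positive nonsingular $2\times2$ matrix into a link in which $e$ has the sign of the determinant. Attaching probes $u,v$ to one variable, whose field is a distribution $\pi$, realizes a matrix with determinant $\operatorname{Cov}_\pi(u,v)$.

We will use the following fact several times.

(O) *Two nonconstant functions on a set both separate some common pair of points.*

Indeed, suppose $u(a)\ne u(b)$ but $v(a)=v(b)$, and take $c$ with $v(c)\neq v(a)$. Then $\{a,c\}$ or $\{b,c\}$ works.

It follows that the ports of any two probes are linked. Taking $u=v$ links the port of a probe to itself with $e>0$. If we extend a probe $u$ by a link and put the field $(1,\mu)$, $\mu>0$, on the middle bit, we obtain the probe

$$u_{e,\mu}=1+e\,\frac{\mu u}{1+\mu u}\tag{2}$$

on the far port of the link.

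### 4.2 Frustrated Junctions

**Definition 4.3.** *A **frustrated junction** consists of a tree model over $\mathcal F$ with $Z>0$, variables $i_1,i_2,i_3$ that need not be distinct, and probes $u_1,u_2,u_3$, such that the random variables $U_a=u_a(x_{i_a})$ satisfy*

$$\operatorname{Cov}(U_1,U_2)\operatorname{Cov}(U_1,U_3)\operatorname{Cov}(U_2,U_3)<0.$$

A junction is an unbalanced triangle in the sense of Harary [18], but it lives on a tree, where no cover can unroll it. The next two theorems show that it is the only obstruction and that it always causes undecidability.

**Theorem 4.4.** *An admissible family with no frustrated junction is switchable. Moreover, either it is attractive, or it realizes a $2\times2$ matrix of negative determinant with both terminals on the same port.*

**Theorem 4.5.** *Every family with a frustrated junction, admissible or not, satisfies the conclusion of part 3 of Theorem 4.1.*

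They are proved in Appendices A and B.

*Proof of Theorem 4.1.* Part 1 is Theorem 2.2. Part 3 follows from Theorems 4.4 and 4.5.

In part 2, the formula is Theorem 3.3. It makes $Z^*$ computable, so Theorem 4.5 rules out a junction. Theorem 4.4 then supplies a matrix $A$ with $\det A<0$. As in [1], place $A$ on each edge of a triangle. The hexagon that covers it has partition function

$$\operatorname{tr}A^6=(\operatorname{tr}A^3)^2-2(\det A)^3>(\operatorname{tr}A^3)^2.$$

Lemma 4.2 turns this into a model over $\mathcal F$ with $Z^*>Z$. $\square$

The same argument determines when the Bethe approximation is a lower bound in all fields.

**Corollary 4.6.** *An admissible family satisfies $Z_{\rm B}\le Z$ on all of its models if and only if it is attractive.*

*Proof.* Attractive families have $Z_{\rm B}\le Z^*=Z$. Any other family realizes a matrix $A$ as above, by Theorem 4.4 or by Lemma B.1. Its eigenvalues satisfy $\lambda_1>0>\lambda_2$, so the triangle has $Z=\lambda_1^3+\lambda_2^3<\lambda_1^3$. After gadgets are substituted, the factor graph has exactly one cycle. A random $M$-cover is therefore connected with probability $1/M$, and it then has partition function $\lambda_1^{3M}+\lambda_2^{3M}$. Taking even $M$ in (1) gives $Z_{\rm B}\ge\lambda_1^3$. $\square$

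## 5 Examples

**Ordered labels.** Let $D=\{0,\dots,q-1\}$. The potentials $\lambda^{|x-y|}$ and $\lambda^{xy}$, over all rational $\lambda>0$, form a switchable family. Two sheets suffice for any mixture of these attractive and repulsive interactions.

**Potts and truncated linear potentials.** Consider the single potential $\lambda^{\min(|x-y|,k)}$ with $1\le k\le q-2$ and rational $\lambda>0$, $\lambda\ne1$. The Potts model is the case $k=1$. On the labels $0,1,k+1$, the ratio of columns $0$ and $1$ has exponents $(-1,1,0)$. The ratio of columns $0$ and $k+1$ has exponents $(-k,1-k,k)$. These probes take at least three values, and no order makes both monotone. By Lemma A.1 there is a junction, so the cover bound is uncomputable however weak the coupling is. The same holds for proper colorings with $q\ge3$, since a path of two edges realizes a multiple of a Potts potential.

**Binary variables.** Here a family is switchable exactly when each member is log-supermodular after some of its arguments are flipped. This includes all pairwise potentials. It excludes a clause on three variables, hard or soft, and the constraint that at most one of three bits is on, because each pair of arguments would have to be flipped differently. It also excludes the three-bit parity check, whose support is not a sublattice under any flips. Any one of these potentials makes the cover bound uncomputable.

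**The limit of the classification.** Admissibility cannot be dropped. Take $D=\mathbb Z_3$ and the hard constraint $y=x+1$. A connected model whose constraints are satisfiable has $Z^*=Z$. Otherwise, every connected $M$-cover with satisfiable constraints has $3\mid M$ and partition function $3w^M$, where $w=\prod_{i,a}\phi_i(a)^{1/3}$. Three sheets are then optimal, and a directed 4-cycle needs all three. We do not classify families with hard constraints on three or more labels.

# Appendix

## A Proof of Theorem 4.4

We first use the probes to put a structure on the labels. We then show that the potentials respect this structure.

**Lemma A.1.** *If there is no frustrated junction, then one of the following holds.*

1. *Some total order of $D$ makes every probe monotone.*
2. *There are two-valued probes $u,v$ that take all four combinations of values, and every probe is a function of $u$ alone or of $v$ alone.*

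*Proof.* Given probes $u,v$, call a pair of labels $\{a,b\}$ *concordant* or *discordant* if $(u(a)-u(b))(v(a)-v(b))$ is positive or negative, respectively. The covariance $\operatorname{Cov}_\pi(u,v)$ is the sum of these products with weights $\pi(a)\pi(b)$.

*A concordant pair and a discordant pair never share a label.* Suppose that they do, and restrict attention to the three labels involved. If both probes agreed on the two unshared labels, the pairs would have the same type. So one probe, say $u$, takes three values.

Let $u'=u_{e,1}$ with $e>0$, as in (2). This is a strictly increasing, strictly concave function of $u$, so $1,u,u'$ span all functions on the three labels. Among distributions with exactly this support, $\operatorname{Cov}(u,v)$ takes both signs. On a segment joining two such distributions, it changes sign at some $\pi$. There $\operatorname{Cov}_\pi(u,u')>0$. Also $\operatorname{Cov}_\pi(u',v)\ne0$, since otherwise $v$ would be uncorrelated with every function, including itself. A small move from $\pi$ makes the product of the three covariances negative. This is a junction on a single variable.

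*Case 1: some $u,v$ have pairs of both types.* View each label $a$ as the point $(u(a),v(a))$. By the claim just proved, each end of a concordant pair shares a coordinate with each end of a discordant pair. Hence a concordant pair $\{P,P'\}$ and a discordant pair $\{R,R'\}$ are the diagonals of an axis-parallel rectangle.

Suppose some point $X$ is not a corner. Then it differs in both coordinates from $P$ or from $P'$, say from $P$. By the claim, $\{X,P\}$ is concordant. So $X$ shares a coordinate with both $R$ and $R'$, which makes it a corner. Thus $u$ and $v$ are two-valued and divide $D$ into four cells.

Let $w$ be any probe. Consider the distributions of full support under which $u$ and $v$ are independent. They are parametrized by the probabilities $\alpha,\beta\in(0,1)$ of the larger values of $u,v$ and by a conditional law on each cell. If $w_{ab}$ denotes the mean of $w$ on cell $(a,b)$, then $\operatorname{Cov}(v,w)$ and $\operatorname{Cov}(u,w)$ are positive multiples of

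$$\alpha(w_{11}-w_{10})+(1-\alpha)(w_{01}-w_{00})\quad\text{and}\quad\beta(w_{11}-w_{01})+(1-\beta)(w_{10}-w_{00}).$$

If both were nonzero, shifting a little mass between the two diagonals would give $\operatorname{Cov}(u,v)$ either sign, and one choice would be a junction. So the product of these two polynomials vanishes on an open set of parameters, and one of them vanishes identically. If it is the first, then $w_{11}=w_{10}$ and $w_{01}=w_{00}$ for all conditional laws, so $w$ is a function of $u$. If it is the second, $w$ is a function of $v$.

*Case 2: no two probes have pairs of both types.* By (O), any two probes have pairs of exactly one type. That type is given by the sign of their covariance under the uniform distribution. If there are no probes, any order will do. Otherwise fix one, and let $\mathcal U$ be the set of probes positively correlated with it.

As there is no junction, any two members of $\mathcal U$ are positively correlated and so have no discordant pair. The relation "$u(a)<u(b)$ for some $u\in\mathcal U$" is therefore a strict partial order. Every member of $\mathcal U$ is nondecreasing in any linear extension of it. Every other probe is the reciprocal of a member of $\mathcal U$. $\square$

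For the second lemma, let $F\ge0$ be a function on a product of finite chains. Given fields $\phi$, let $P_{ij}$ be the unnormalized marginal matrix of $(x_i,x_j)$ under $F\prod_l\phi_l$. Let $Q_{ij}(\phi)$ be its $2\times2$ minor on the least and greatest rows and columns. This is a polynomial in $\phi$. For strictly positive fields, its sign does not depend on $\phi_i$ or $\phi_j$.

**Lemma A.2.** *Suppose that $F$ is strictly positive or that all of the chains have two elements. Assume that, for all strictly positive fields and all distinct $i,j,k$:*

*(a) if a $2\times2$ minor of $P_{ij}$ is nonzero, then $Q_{ij}$ is nonzero and has the same sign;*

*(b) $Q_{ij}Q_{ik}Q_{jk}\ge0$.*

*Then $F$ is switching log-supermodular. If no $Q_{ij}$ is ever negative, then $F$ is log-supermodular.*

*Proof.* Fix positive fields outside a triple $i,j,k$ and sum out those variables, obtaining $T(x_i,x_j,x_k)$. Say that a variable *splits off* if $T$ is a function of that variable times a function of the other two.

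*Step 1: if neither $x_i$ nor $x_k$ splits off, then $Q_{ik}\ne0$ for some $\phi_j>0$.* Suppose not, and let $A_c=T(\cdot,c,\cdot)$. By (a) and continuity, every nonnegative combination of the $A_c$ has rank at most one. Write each nonzero $A_c$ as $a_cb_c^{\top}$. For any two of them, the vectors $a_c$ are parallel or the vectors $b_c$ are parallel, since their sum has rank one. By (O), applied to the lines that these vectors span, all the $a_c$ are parallel or all the $b_c$ are. So $x_i$ or $x_k$ splits off.

*Step 2: no $Q_{ij}$ takes both signs.* Suppose that it has opposite signs at $\phi$ and $\phi'$. Pass from $\phi$ to $\phi'$ by changing one variable's field at a time. After a small perturbation of $\phi$ and $\phi'$, the polynomial $Q_{ij}$ is nonzero at every stage. So a change to a single field $\phi_k$, with $k\ne i,j$, reverses its sign.

For the corresponding $T$, none of the three variables splits off. The signs of $Q_{ij}$, $Q_{ik}$ and $Q_{jk}$ depend only on $\phi_k$, $\phi_j$ and $\phi_i$, respectively. By Step 1, choose $\phi_j$ and $\phi_i$ to make the last two nonzero. Then choose $\phi_k$ to make the product negative. This contradicts (b).

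*Step 3: the signs can be switched away.* Let $s_{ij}$ be the sign that $Q_{ij}$ takes, with $s_{ij}=0$ if it vanishes identically. Choose positive fields at which every $Q_{ij}$ with $s_{ij}\ne0$ is nonzero. If $s_{ij}s_{jk}\ne0$, then neither $x_i$ nor $x_k$ splits off. Step 1 gives $s_{ik}\ne0$, and (b) gives $s_{ik}=s_{ij}s_{jk}$.

Thus the variables fall into classes, with $s_{ij}\ne0$ exactly within a class. Choose a representative $l$ of each class and reverse every chain $i$ in it with $s_{il}<0$. By (a) and continuity, all $2\times2$ minors of all $P_{ij}$ are now nonnegative, for all nonnegative fields. No chain is reversed if no $Q_{ij}$ was ever negative.

*Step 4: $F$ is now log-supermodular.* If $F>0$, use fields to fix all but two coordinates and apply the criterion in Section 2.3.

For two-element chains, we use induction on the number of variables. The conclusion of Step 3 persists when a coordinate is fixed. So the desired inequality holds for any $x,y$ that agree somewhere, and it is trivial for comparable points. It remains to treat $x=(\mathbf1,\mathbf0)$ and $y=(\mathbf0,\mathbf1)$, for a division of the coordinates into two nonempty blocks, with $F(x)F(y)>0$.

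If every point in the support of $F$ is constant on both blocks, the inequality is $Q_{ij}\ge0$ for $i,j$ in different blocks. Otherwise, by symmetry, the support contains a point $(a,b)$ with $a$ nonconstant. This point agrees somewhere with $x$ and somewhere with $y$, so $F(a,\mathbf0)>0$ and $F(a,\mathbf1)>0$. Induction also gives

$$F(\mathbf1,\mathbf0)F(a,\mathbf1)\le F(\mathbf1,\mathbf1)F(a,\mathbf0),\qquad F(a,\mathbf0)F(\mathbf0,\mathbf1)\le F(a,\mathbf1)F(\mathbf0,\mathbf0).$$

Multiply these and cancel $F(a,\mathbf0)F(a,\mathbf1)$. $\square$

*Proof of Theorem 4.4.* Let $f\in\mathcal F$. There are three cases.

*Two labels.* Apply Lemma A.2 to $f$. Condition (a) is automatic. If (b) fails, three marginal matrices are nonsingular and the product of their determinants is negative. They cannot all be diagonal or antidiagonal, since the three bits would then determine one another and the product would be positive. So one of them, $P$, has at most one zero.

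The matrix $PP^{\top}$ is realized, strictly positive and nonsingular, so there is a probe $u$. On two labels, $\operatorname{Cov}(u(x_i),u(x_j))$ is a positive multiple of $Q_{ij}$. We would therefore have a junction. Hence (b) holds, and $f$ is switching log-supermodular.

*Positive potentials, first alternative of Lemma A.1.* Each $P_{ij}$ is realized and strictly positive, so the ratios of its rows and of its columns are monotone. If a minor is nonzero, monotonicity of its column ratio lets us replace its rows by the least and greatest labels without changing its sign. We can then do the same for its columns. This proves (a).

If (b) fails, there is a probe $u$, which we may take to be nondecreasing. Up to a positive factor,

$$\operatorname{Cov}(u(x_i),u(x_j))=\sum_{a<b}\ \sum_{c<d}\big(u(b)-u(a)\big)\big(u(d)-u(c)\big)\det P_{ij}[a,b;c,d].$$

By (a), this has the sign of $Q_{ij}$, so again there would be a junction. Lemma A.2 therefore applies.

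In both of these cases $\mathcal F$ satisfies the chain condition. Each $Q_{ij}$ is the determinant of a realized matrix with both terminals on the port $(\min D,\max D)$. If none of them is ever negative, Lemma A.2 shows that $\mathcal F$ is attractive.

*Positive potentials, second alternative of Lemma A.1.* Let $\kappa(a)\in\{0,1\}^2$ record whether $u(a)$ and $v(a)$ take their larger values. Single out one argument of $f$, and let $y,y'$ be assignments to the others. If they differ in one place, then $f(\cdot,y)/f(\cdot,y')$ is constant or a probe, and so it depends on at most one bit of $\kappa$. By telescoping, $\log f(\cdot,y)-\log f(\cdot,y')$ is an affine function of the two bits for all $y,y'$.

Fix a label $o$. Let $\chi_j(a)$ be the value of $f$ with $a$ in position $j$ and $o$ elsewhere, and put $g=f/\prod_j\chi_j(x_j)$. Then $g$ depends only on the bits $(b_j,b_j')=\kappa(x_j)$, and $\log g$ is affine in each such pair when the others are fixed.

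Given $\eta\in\{+1,-1\}^k$, define a function of $2k$ bits by

$$F=g\cdot\prod_j\exp(\eta_jb_jb_j').$$

With any positive fields on the bits, $F$ gives the law of these bits in the one-factor model $f$ under suitable fields on $D$. Each bit is an increasing affine function of a probe. The absence of a junction therefore gives (b), and (a) is automatic.

By Lemma A.2, $F$ is log-supermodular after some bits are flipped. The mixed second difference of $\log F$ in $b_j,b_j'$ equals $\eta_j$. So both or neither of these bits are flipped if $\eta_j=+1$, and exactly one is flipped if $\eta_j=-1$. The function $\log g$ has zero mixed difference in $b_j,b_j'$, and its other mixed differences are those of $\log F$. The same flips therefore make $g$ log-supermodular. This is the square condition.

Finally, $\operatorname{Cov}_\pi(u,v)$ takes both signs, so there are links of both signs between the ports of $u$ and $v$. Gluing one of each at the port of $v$ realizes a matrix of negative determinant on the port of $u$. $\square$

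## B Proof of Theorem 4.5

We extract two ternary potentials from the junction and convert the subgroup test into a linear inequality for word lengths. We then build a model whose covers test that inequality.

### B.1 Two Ternary Potentials

**Lemma B.1.** *If there is a frustrated junction, then gadgets with rational fields realize strictly positive functions $T^+,T^-$ of three bits, all on one port, with the following properties. Both equal $1$ on inputs with at most one $1$. Both exceed $1$ on inputs with exactly two $1$s, except that $T^-(1,1,0)<1$.*

*Proof.* By (2), $u_{e,\mu}=1+e\mu(u+O(\mu))$. For small $\mu$, extending one probe of the junction by a link therefore multiplies the signs of two covariances by the sign of $e$. The product stays negative. We may thus assume that all three probes have the same port.

Attach the probes and normalize with fields to realize

$$T(y)=\mathbb E\prod_{a=1}^3\big(U_a/\mathbb EU_a\big)^{y_a}.$$

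This equals $1$ on inputs with at most one $1$. On inputs with two, $T-1$ has the sign of the corresponding covariance. If exactly one covariance is negative, relabeling gives $T^-$. If all three are negative, then $T(y_1,y_2,0)$ is a link with $e<0$. Extending the third probe by this link and repeating the construction gives $T^-$.

Three copies of one probe on a single uniform variable give $T^+$. Finally, approximate the nonzero field entries by rationals and normalize again. The strict inequalities persist. $\square$

These two gadgets depend only on $\mathcal F$ and are built into the reduction.

### B.2 Linear Inequalities for Word Lengths

The first step below records bits with a fixed-point-free involution, a device taken from [14]. A related passage from tests to traces appears in [19].

**Lemma B.2.** *An algorithm maps each Turing machine to a finite set $S$ and a functional $L(\sigma)=\sum_jc_j\|w_j\|$ with the following properties. The $c_j$ are nonzero rationals. The $w_j$ are nontrivial words, possibly repeated, and they include all of the generators. If the machine halts, then $L(\sigma)\le-1$ for some action. If it does not, then $L(\sigma)\ge\sum_{s\in S}\|s\|$ for every action.*

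*Proof.* Start with the test of Theorem 2.4.

*Step 1: an affine functional.* Add a generator $t$ and a generator $z_w$ for each $w\in K$. At a point $x$, write $[u=v]$ for the indicator of $ux=vx$. Its mean is $1-\|v^{-1}u\|$. Put

$$\begin{aligned}\alpha_w&=1-[z_w=1]-[z_w=t]+2[t=1]+[w=t],\\ \beta_w&=[z_w=1]+[w=1]-2[z_w=w],\\ P&=1-[t^2=1]+\sum_{w\in K}(3\alpha_w+\beta_w).\end{aligned}$$

The integer $\alpha_w$ is nonnegative. It vanishes exactly when $tx\ne x$, $wx\ne tx$ and $z_wx\in\{x,tx\}$. In that case $\beta_w\in\{0,1\}$, and $\beta_w=0$ exactly when $z_wx=t^{b_w(x)}x$. Since $\beta_w\ge-2$ always, $P$ is a nonnegative integer, and it vanishes only if $t^2x=x$ and all $\alpha_w$ and $\beta_w$ vanish.

If $P(x)=P(tx)=0$, then each $z_w$ preserves the pair $\{x,tx\}$ and acts on it as $t^{b_w(x)}$. For $A\subseteq K$, let $z_A$ be the product of the $z_w$, $w\in A$, in a fixed order. It moves such an $x$ exactly when $\sum_{w\in A}b_w(x)$ is odd. The remaining points make up a fraction at most $2\,\mathbb EP$ of $X$.

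By Fourier expansion there are rationals $r_A$ with

$$r(b)=r(0)+\sum_{A\ne\emptyset}r_A\Big(\sum_{w\in A}b_w\bmod2\Big).$$

Define

$$L_0=r(0)-\gamma+\sum_Ar_A\|z_A\|+2\Big(\sum_A|r_A|\Big)\mathbb EP.$$

Then $L_0\ge R-\gamma$, which is nonnegative if the machine never halts.

If the machine halts, take an action on $X$ with $R\le\gamma/2$ and pass to $X\times\mathbb Z_2$. Let the old generators act on the first coordinate. Let $t$ add $1$ to the second coordinate, and let $z_w$ add $b_w(x)$ to it. Then $P\equiv0$ and $L_0=R-\gamma\le-\gamma/2$.

*Step 2: removing the constant term.* Write $L_0=c_0+\ell$, where $\ell$ is a linear combination of word lengths. Replace each generator $s$ by a product $s's''$ of two new generators, and add one more generator $h$. With $a$ ranging over all the $s'$ and $s''$, put

$$N=\sum_a\big(\|a\|-\|a^2\|+\|h^{-1}a^2\|\big),\qquad L_1=c_0\|h\|+\ell+|c_0|N.$$

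Suppose that the machine never halts. A trivial action has $L_1=0$. For any other action, deleting the points fixed by all generators multiplies $L_1$ by a positive number, so assume that there are none. A point fixed by $h$ is then moved by some $a$. Either $a^2$ fixes it, or $a^2$ and $h$ disagree on it. Hence $1-\|h\|\le N$, and $L_1\ge L_0\ge0$.

Suppose that the machine halts, and take the action from Step 1, now on a set $X'$. Every permutation is a product of two involutions, where we allow the identity. Write $s=\iota'\iota''$ in this way. On $X'\times\mathbb Z_4$, set

$$s'=(\iota',+1),\qquad s''=(\iota'',-1),\qquad h=(\mathrm{id},+2).$$

Then $\|h\|=1$ and $N=0$, so $L_1=L_0\le-\gamma/2$.

Finally, let $S$ be the new set of generators and take

$$L=\frac{2(|S|+1)}{\gamma}L_1+\sum_{s\in S}\|s\|.$$

Discard terms with a zero coefficient or a trivial word, and do not merge the others. $\square$

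### B.3 The Model and Its Covers

We use the correspondence between covers of a 2-complex and permutations satisfying its relations; see [20] for its approximate form.

Begin with a bouquet that has one 3-cycle through a vertex $o$ for each $s\in S$. Each word $w_j$ traces a closed walk $v_0,v_1,\dots,v_n=v_0$ in the bouquet, with $n\ge3$. For each $j$, add new vertices $y_1,\dots,y_n,y_*$ and the triangles

$$\{v_{l-1},v_l,y_l\},\qquad\{v_l,y_l,y_{l+1}\},\qquad\{y_l,y_{l+1},y_*\}\qquad(l\in\mathbb Z_n).$$

They form a disc attached along the walk. Call $\{y_1,y_*\}$ the $j$th **test edge**. It lies in exactly two triangles. All other edges are **ordinary**.

The model $G$ has a bit for each vertex and the potential $T^+$ on each triangle, with one exception. When $c_j<0$, one of the two triangles on the $j$th test edge receives $T^-$, with its first two arguments on that edge. Vertex $i$ has field $(1,\varepsilon a_i)$, for positive rationals $a_i$ and $\varepsilon$ chosen below. By Lemmas 4.2 and B.1, it suffices to study $G$.

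Let $\Gamma$ be the fundamental group of the factor graph of $G$. It is free, and $M$-covers $H$ correspond to its actions on $M$ points. Two triangles $\alpha,\beta$ on an edge $\{i,i'\}$ give a 4-cycle $i\,\alpha\,i'\beta$ in the factor graph. Its length is the fraction of copies of $i$ that $\alpha$ and $\beta$ join to different copies of $i'$. We use three quantities:

- $d_j$ is the length of the 4-cycle on the $j$th test edge.
- $\Delta$ is the sum of the lengths of the 4-cycles on ordinary edges.
- $\delta$ is the sum of the lengths of the free generators of $\Gamma$ given by a fixed spanning tree.

The factor graph is a deformation retract of the space of solid triangles glued only at their vertices. Killing a 4-cycle has the same effect on the fundamental group as gluing its two triangles along their common edge. Doing this for all ordinary edges gives the bouquet with its discs, each slit open along its test edge. A slit disc is an annulus and retracts onto its outer boundary. Therefore the quotient of $\Gamma$ by the ordinary 4-cycles is $\mathbb F(S)$, and the $j$th test cycle maps to a conjugate of $w_j^{\pm1}$.

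Choose a lift in $\Gamma$ of each $s\in S$. Through these lifts, each cover $H$ determines an action $\sigma$ of $\mathbb F(S)$. Every element of $\Gamma$ is the lift of its image times a product of conjugates of ordinary 4-cycles and their inverses. Such expressions can be found by exhaustive search for the test cycles and the free generators. This gives a computable constant $C$, which we take to be at least the rank of $\Gamma$, such that every cover satisfies

$$\big|d_j-\|w_j\|\big|\le C\Delta,\qquad\delta\le C\Big(\Delta+\sum_{s\in S}\|s\|\Big),\qquad\delta\le C.\tag{3}$$

Conversely, every action $\sigma$ comes from a cover with $\Delta=0$.

Let $H_0$ consist of $M$ disjoint copies of $G$, and put

$$g_H(\varepsilon)=\frac1M\log\frac{Z(H)}{Z(H_0)}.$$

**Lemma B.3.** *One can compute $a_i$ such that every cover has $g_H(\varepsilon)=g_2\varepsilon^2+O(\varepsilon^3)$ with $g_2\le-L(\sigma)-\Delta$. Equality holds when $\Delta=0$.*

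*Proof.* As polynomials in $\varepsilon$, both $Z(H)$ and $Z(H_0)$ have constant term $1$ and linear coefficient $M\sum_ia_i$. So $Mg_2$ is the difference of their quadratic coefficients. Only pairs of variables lying over an edge $e=\{i,i'\}$ contribute to this difference.

Let $1+\theta_{\alpha,e}$ be the value of the potential on $\alpha$ when exactly the two ends of $e$ are $1$. Fix a copy $x$ of $i$. Group the triangles on $e$ into blocks according to the copy of $i'$ to which they join $x$. In $H_0$ there is a single block. Expanding the products, we find that the pairs over $e$ containing $x$ contribute

$$-a_ia_{i'}\sum_I\prod_{\alpha\in I}\theta_{\alpha,e},$$

where $I$ ranges over the sets of triangles on $e$ that meet at least two blocks.

The $j$th test edge, with triangles $\alpha,\beta$, thus contributes $-a_{y_1}a_{y_*}\theta_{\alpha,e}\theta_{\beta,e}\,d_j$ to $g_2$. By construction, $\theta_{\alpha,e}\theta_{\beta,e}$ has the sign of $c_j$. Set $a_{y_1}=1$ and $a_{y_*}=c_j/(\theta_{\alpha,e}\theta_{\beta,e})$, so that the contribution is $-c_jd_j$.

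On an ordinary edge, every $\theta_{\alpha,e}$ is at least a fixed $\theta_0>0$. Every ordinary edge also has an end that lies on no test edge. Give all such vertices a common value $a_i$, large enough that $a_ia_{i'}\theta_0^2\ge1+C\sum_j|c_j|$ on every ordinary edge. Keeping only the terms with $|I|=2$ on these edges and using (3), we obtain

$$g_2\le-\sum_jc_jd_j-\Big(1+C\sum_j|c_j|\Big)\Delta\le-L(\sigma)-\Delta.$$

If $\Delta=0$, the ordinary edges contribute nothing and $d_j=\|w_j\|$. $\square$

### B.4 The Higher Order Terms

To prove that $Z^*=Z$ exactly, we need an error bound that is uniform in $M$ and vanishes on the trivial cover. The induction below follows Dobrushin's method [21].

**Lemma B.4.** *There is a computable rational $\rho>0$ such that every cover satisfies*

$$|g_H(\varepsilon)-g_2\varepsilon^2|\le24\,\delta\,(\varepsilon/\rho)^3\qquad\text{for }0<\varepsilon\le\rho/2.$$

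*Proof.* Let $d$ bound the number of factors at a variable, so that each variable has at most $2d$ neighbors. Let $W$ bound the ratio of any two values of $T^+$, and of any two values of $T^-$. Put $\rho^{-1}=2(9W)^d\max_ia_i$, and allow complex $\varepsilon$ with $|\varepsilon|\le\rho$.

For a partial assignment $\xi$ on any cover, let $Z^\xi$ be the sum over its completions, omitting the fields of the assigned variables. We claim that $Z^\xi\ne0$, and that for each unassigned variable $v$,

$$Z^\xi=(1+\zeta)\,Z^{\xi,x_v=0}\quad\text{with}\quad|\zeta|\le\tfrac12.\tag{4}$$

We use induction on the number of unassigned variables. If there are none, then $Z^\xi>0$. Otherwise $\zeta=\varepsilon a_vZ^{\xi,x_v=1}/Z^{\xi,x_v=0}$.

Split the denominator according to the values of the unassigned neighbors of $v$, one neighbor at a time. By induction, each split divides a term in proportions $1/(1+\zeta')$ and $\zeta'/(1+\zeta')$ with $|\zeta'|\le\frac12$. The moduli of these proportions sum to at most $3$. So the moduli of the final terms sum to at most $9^d|Z^{\xi,x_v=0}|$. Changing $x_v$ to $1$ multiplies each of these terms by a number in $(0,W^d]$. Hence $|\zeta|\le|\varepsilon|a_v(9W)^d\le\frac12$, which proves the claim.

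Label the copies in $H$ so that the spanning tree lifts by identity matchings. Then at most $M\delta$ factors have different arguments in $H$ and in $H_0$. Let $U$ be the set of their variables in either cover, so that $|U|\le6M\delta$. After all of $U$ is set to $0$, the two partition functions coincide.

Apply (4) once for each variable of $U$ in each of the two covers. This writes $Mg_H$ as a signed sum of at most $12M\delta$ analytic terms $\log(1+\zeta)$, each of modulus at most $1$. Hence $|g_H|\le12\delta$ on $|\varepsilon|\le\rho$. By Cauchy's estimate, the coefficient of $\varepsilon^n$ has modulus at most $12\delta\rho^{-n}$. Summing over $n\ge3$ proves the lemma. $\square$

*Proof of Theorem 4.5.* Choose a positive rational $\varepsilon\le\min\{\rho/2,\ \rho^3/(48C)\}$. By Lemma B.4, every cover satisfies

$$|g_H(\varepsilon)-g_2\varepsilon^2|\le\frac{\varepsilon^2\delta}{2C}.$$

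Suppose that the machine never halts. Lemmas B.2 and B.3, together with (3), give

$$g_2\le-\sum_{s\in S}\|s\|-\Delta\le-\delta/C$$

for every cover. Thus $g_H(\varepsilon)\le0$ for every cover, and $Z^*(G)=Z(G)$.

Suppose that the machine halts. Take an action with $L(\sigma)\le-1$ and a corresponding cover with $\Delta=0$. Then $g_2\ge1$ and $\delta\le C$, so $g_H(\varepsilon)\ge\varepsilon^2/2$. Thus $Z^*(G)\ge e^{\varepsilon^2/2}Z(G)$.

We may assume that $B$ is an integer. Take $\lceil2B/\varepsilon^2\rceil$ disjoint copies of $G$. This preserves $Z^*=Z$ in the first case and gives $Z^*\ge BZ$ in the second. The all-zero assignment shows that $Z\ge1$. Replacing $T^+$ and $T^-$ by their gadgets yields the required model over $\mathcal F$, with rational fields. $\square$
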